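# A two-thirds law for polynomial-time reinforcement learning in Block Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Block Markov Decision Process (BMDP), $n$ observable contexts are generated by $S$ latent states. Van Vuren, Sloothaak, Wolf and Sanders showed that clustering yields regret $\tilde O(\sqrt T+n)$ on reachable and identifiable BMDPs. For a fixed horizon and $A$ actions, the coefficient of $n$ is $S^3A$ in their upper bound and a constant in their lower bound.

We show that for polynomial-time learners the right coefficient is $S^{2/3}$. We give an algorithm with regret $\tilde O(\sqrt{SAT}+nS^{2/3})$ when rewards are determined by the latent state and $S\max\{S,A\}\le n$. For $A\ge S^{2/3}$, we prove that the exponent $2/3$ cannot be lowered unless a planted problem can be solved below its Kesten–Stigum threshold. We also prove, unconditionally, that low-degree polynomials cannot solve that problem. The obstruction is computational, since exhaustive search has burn-in $\tilde O(n)$ on the same instances. Under the same hardness hypothesis, efficient clustering needs about $nS$ transitions when $S\le n^{1/3}$. An efficient agent can therefore act well long before it can decode.

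## 1 Introduction

### 1.1 Motivation

Latent structure helps reinforcement learning only once it has been found. The cost of finding it appears in regret bounds as a *burn-in*, a term that does not grow with time.

Van Vuren et al. [1] study this cost for an explicit algorithm. It explores at random, clusters the contexts as in [2], and then exploits the clusters. With horizon $H$ and $T$ steps, their upper and lower bounds are
$$\tilde O\big(H\sqrt{SAT}+n(S^3A+SH^3)\big)\qquad\text{and}\qquad\Omega(\sqrt{AT}+n).$$
The lower bound assumes $A\ge S/2$, and in that regime the two burn-ins differ by a factor of at least order $S^4$. We ask how much of this factor an efficient algorithm can remove.

### 1.2 Rewards as side information

Efficient clustering of $S$ states meets the Kesten–Stigum barrier, which here lies at about $S$ transitions per context. One might therefore expect a burn-in of $nS$.

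An agent, however, also learns which actions work. For a context to remain costly during $d$ visits, about $d$ actions must be plausible candidates for its best action. Finding that action then narrows its latent state down to $S/d$ possibilities. This side information lowers the barrier from $S$ to $S/\sqrt d$. The equation $d=S/\sqrt d$ gives $d=S^{2/3}$. We turn this heuristic into both a lower bound and an algorithm.

### 1.3 Summary of results

#### 1.3.1 Structural properties

The first two definitions are those of [1]. The parameters $\eta>1$ and $\mathcal I>0$ do not depend on $n$.

**Definition 1.1.** A BMDP is *$\eta$-reachable* if each of the following ratios is at most $\eta$:

- the ratio of two entries in one row, or in one column, of a latent transition matrix $p(\cdot\mid\cdot,a)$;
- the ratio of two emission probabilities within one latent state;
- the ratio of the sizes of two latent states.

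**Definition 1.2.** Such a BMDP is *$\mathcal I$-identifiable* if the quantity $I_{\tilde s}(x;c)$ in (3) is at least $\mathcal I$ for all contexts $x$, all states $\tilde s\ne f(x)$ and all $c\in[1/\eta,\eta]$.

**Definition 1.3.** Rewards are *latent* if $r_h(x,a)-r_h(x,a')$ depends on $x$ only through its latent state.

The hard instances of [1] have latent rewards, and so do ours.

#### 1.3.2 Regret lower bound

The lower bound rests on the following *planted problem*. Let $B\le L$ be powers of two.

There are $m$ rows and $m$ columns, together called vertices. Each vertex $v$ independently receives a uniform sign $\sigma_v$ and a uniform label $z_v\in\mathbb F_2^{\log_2L}$. For a row $i$ and a column $j$, put
$$X_{ij}=\sigma_i\sigma_j(-1)^{\langle z_i,z_j\rangle}.$$
The *type* $u_i$ of row $i$ consists of the first $\log_2B$ bits of $z_i$. We identify types with elements of $[B]$.

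Each entry is observed independently with probability $d/m$. An observed value $Y_{ij}$ equals $X_{ij}$ with probability $1/2$, and is a fresh uniform sign otherwise. Given the observed entries and $u_2,\dots,u_m$, the task is to list $B/4$ types that include $u_1$. Guessing succeeds with probability $1/4$.

This is a block model with partly revealed labels, and its Kesten–Stigum threshold is $d\asymp L/\sqrt B$. Hardness below that threshold is conjectured for block models [4], including ones with revealed vertex types [5]. We need a version in which the number of labels grows.

**Hypothesis 1.4.** Fix $\epsilon>0$. Suppose that $64\le B\le L\le\sqrt m$ and $d\le m^{-\epsilon}\min\{L/\sqrt B,\,m^{1/3}\}$. Then every randomized polynomial-time algorithm succeeds with probability less than $1/2$ for all large $m$.

The next theorem supports the hypothesis and is unconditional.

**Theorem 1.5.** Let $F_1,\dots,F_B$ be polynomials of degree at most $D$ in the observed signs. Their coefficients may depend arbitrarily on the observed positions and on $u_2,\dots,u_m$. If $2(D+1)^5d\le\min\{L/\sqrt B,m^{1/3}\}$, then
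$$\mathbb E\Big[F_{u_1}-\frac1B\sum_bF_b\Big]\le m^{-1/6}\Big(\frac1B\sum_b\mathbb EF_b^2\Big)^{1/2}.$$

The indicators of a list that violates Hypothesis 1.4 would make the left side at least $1/4$, with the last factor equal to $1/2$. Polynomials of degree $m^{\epsilon/6}$ thus fall short by a polynomial factor.

**Theorem 1.6.** Assume Hypothesis 1.4. For every $\eta>1$ there are $\mathcal I,c>0$ with the following property. Fix $\epsilon>0$, let $8$ divide $n$, let $S$ be a power of two, and suppose that
$$n^{3\epsilon}\le S\le\sqrt n,\qquad S^{2/3}\le A\le n^{O(1)},\qquad 2\le H\le n,\qquad n^{1+\epsilon}\le T\le n^{O(1)}.$$
For every polynomial-time learner and all large $n$, some $\eta$-reachable, $\mathcal I$-identifiable BMDP with latent rewards forces
$$\mathrm{Reg}_K\ge c\min\{T,\ n^{1-\epsilon}S^{2/3}\}.$$

#### 1.3.3 Algorithm and regret upper bound

**Theorem 1.7.** Suppose that $S\max\{S,A\}\le n$. There is a polynomial-time learner that, on every $\eta$-reachable and $\mathcal I$-identifiable BMDP with latent rewards, has
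$$\mathrm{Reg}_K=\tilde O\big(H\sqrt{SAT}+nS^{2/3}H^3\big).$$

This theorem needs no hypothesis. For fixed $H$, Theorems 1.6 and 1.7 determine the exponent of the burn-in whenever $S\le\sqrt n$ and $S^{2/3}\le A\le n/S$. The next result shows what changes under a different restriction on the learner.

**Proposition 1.8.**

1. On the instances used for Theorem 1.6, a learner with unlimited computation has regret $\tilde O(H\sqrt{SAT}+nH)$.
2. If $S\le\sqrt n$, the latent partition of any reachable, identifiable BMDP can be recovered in polynomial time from $\tilde O(nS)$ episodes, with high probability.
3. Assume Hypothesis 1.4. Take $n,S,\eta,\mathcal I$ as in Theorem 1.6, with $S\le n^{1/3}$, $A\le n^{O(1)}$ and $n^{1+\epsilon}\le T\le n^{1-\epsilon}S$. No polynomial-time method recovers the partition from $T$ transitions with probability $2/3$ throughout the class.

Uniform exploration has constant regret per step on our hard instances. By part 3, any efficient learner that first decodes under uniform exploration, as in [1], therefore has burn-in $n^{1-o(1)}S$ in that range. This is polynomially worse than Theorem 1.7.

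We do not prove Hypothesis 1.4 or derive it from a more standard assumption. We also leave open the exact exponent for $A<S^{2/3}$, the upper bound for arbitrary context-dependent rewards, and the optimal power of $H$.

### 1.4 Summary of proof techniques

#### 1.4.1 The lower bound

We encode $X$ in the transitions and make the type of each row its optimal action. Knowing all types but one, we can simulate everything that the learner sees except one small reward effect. A learner with low regret then reveals the missing type through the actions that it favours.

#### 1.4.2 The upper bound

The algorithm groups contexts by the actions that improve on their current performance. An action that helps many contexts is tested on all of them. An action that helps few contexts defines a group with few latent states, and spectral estimation succeeds inside such a group far below the global threshold. The remaining contexts are then matched to members of these groups.

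### 1.5 Related literature

**Block MDPs.** The closest works are [1,2] and the earlier spectral algorithm of [3]. They give no computational lower bounds. Hardness results for reinforcement learning such as [11,12] concern succinctly described, very large state spaces. Here the learner may spend time polynomial in the number of contexts.

**Computational thresholds.** Low-degree barriers are known for graphon estimation, biclustering and block models with many communities [7–9]. Our proof of Theorem 1.5 uses the cumulant method of Schramm and Wein [6]. Its new part is a rank bound over $\mathbb F_2$ that accounts for the revealed types. That side information can help below the Kesten–Stigum threshold is known from [10]. The duplication of observed signs in our reduction is a form of the cloning in [19].

**Algorithmic tools.** Sharing actions between contexts, and stopping bad trials early, are used for lumpable bandits in [13,14]. There the resulting regret has a term of order $\sqrt{nST}$. Our outer loop is the backward policy search of [15]. The spectral step builds on projection [17] and on debiased Gram matrices [18].

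## 2 Model definitions

A BMDP has a hidden decoding function $f:[n]\to[S]$, a latent kernel $p$ and an emission kernel $q$. Its transition probabilities are
$$P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y\mid f(y)).$$
The rewards $r_h(x,a)\in[0,1]$ are known. There are $K$ episodes of $H$ steps, $T=KH$, and each episode starts from a uniform context.

The learner fixes a memoryless policy before each episode. It may randomize and may know $K,\eta,\mathcal I$. It is *polynomial-time* if its running time is polynomial in $n,A,T$ on every history. Parameter sequences are assumed to be efficiently computable.

With $V^*$ and $Q^*$ the optimal value functions, the regret is
$$\mathrm{Reg}_K=\mathbb E\sum_k\big(V_1^*-V_1^{\pi_k}\big)(x_{k,1})=\mathbb E\sum_{k,h}\big(V_h^*(x_{k,h})-Q_h^*(x_{k,h},a_{k,h})\big).\tag{1}$$
Reachability gives
$$Sp(s'\mid s,a),\ \frac{S|f^{-1}(s)|}n\in[\eta^{-1},\eta],\qquad \frac{n\,q(x\mid f(x))}S\in[\eta^{-2},\eta^2],\qquad nP(y\mid x,a)\in[\eta^{-3},\eta^3].\tag{2}$$

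For $s=f(x)$ and $q_x=q(x\mid s)$, the information quantity of [1] is
$$\begin{aligned}I_{\tilde s}(x;c)={}&n\sum_{u,a}\omega(u,a)\,\mathrm{kl}\big(cq_xp(\tilde s\mid u,a),\,q_xp(s\mid u,a)\big)\\&+ncq_x\sum_a\omega(s,a)\,\mathrm{KL}\big(p(\cdot\mid\tilde s,a),\,p(\cdot\mid s,a)\big).\end{aligned}\tag{3}$$
Here $\omega$ is the time-averaged law of the latent state and action under the uniform policy, after $x$ has been moved to $\tilde s$. That move leaves $p$ unchanged and alters two class sizes by one. Hence $SA\,\omega(u,a)\in[1/(2\eta),2\eta]$ for large $n$, which is all that we use about $\omega$.

Constants $c,C$ may depend on $\eta$ and $\mathcal I$. Put $\ell=\lceil C_0\ln(nAT)\rceil$ with $C_0$ large. The symbols $\tilde O$, $\lesssim$ and $\gtrsim$ hide powers of $\ell$. "With high probability" (w.h.p.) means with failure probability at most $(nAT)^{-C}$, where $C$ grows with $C_0$. This permits union bounds over polynomially many events.

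## 3 Regret lower bound

### 3.1 Proof outline

Part 1 constructs the instances. Part 2 simulates them from the planted problem. Part 3 converts low regret into a successful list. Theorem 1.5 and Proposition 1.8(1) are proved in Appendix B.

### 3.2 Proof of Theorem 1.6

#### Part 1: Construction of the hard instances

Put $m=n/8$ and $L=S/8$. Choose $0<\kappa\le1/100$ with $(1+5\kappa)/(1-4\kappa)\le\eta$, and let $0\le\Delta\le\kappa$. Draw signs and labels as in the planted problem. Extend $X$ symmetrically to all pairs of vertices, with $X_{vv'}=0$ when $v$ and $v'$ lie on the same side.

A context is a triple $(v,\xi,\zeta)$, where $v$ is a vertex and $\xi,\zeta\in\{\pm1\}$. Its reward is $(1+\zeta)/2$. Its latent state is (side of $v$, $z_v$, $\xi\sigma_v$, $\zeta$). Define
$$P\big(v',\xi',\zeta'\mid v,\xi,\zeta,a\big)=\frac1n\big(1+\kappa\,\xi\xi'X_{vv'}\big)\Big(1+\zeta'\big(\kappa\zeta+\Delta\mathbf 1\{v\text{ is a row},\ a=u_v\}\big)\Big).\tag{4}$$
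This depends on the two contexts only through their latent states. It therefore defines a BMDP with uniform emissions. The successive vertices are independent and uniform under every policy.

Call the labelling *balanced* if, on each side, every pair $(\sigma,z)$ occurs $(1\pm\kappa)m/(2L)$ times. Since $L\le\sqrt m$, this holds with probability $1-o(1)$.

**Lemma 3.1.** For balanced labellings and large $n$, the BMDP is $\eta$-reachable and $\mathcal I$-identifiable with $\mathcal I=\kappa^2/(200\eta^2)$. For every labelling, each action other than $u_i$ taken at row $i$ at a step $h<H$ contributes at least $\Delta/2$ to (1).

*Proof.* Each latent state has $(1\pm\kappa)n/S$ contexts, and $Sp(s'\mid s,a)\in[1-4\kappa,1+5\kappa]$. This gives reachability.

Consider two distinct latent states and any action. If their $\zeta$-coordinates differ, then the means of $\zeta'$ differ by at least $\kappa$. Otherwise their vectors $(\xi X_{vv'})_{v'}$ differ by at least $1$ at a fifth of the vertices or more. For distinct labels on the same side, this holds because distinct characters disagree on half of the labels. The other cases are immediate.

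The two transition laws are thus at total variation distance at least $\kappa/10$. By Pinsker's inequality their divergence is at least $\kappa^2/50$. The second term of (3) is then at least
$$\frac1\eta\cdot\frac S2\cdot\frac1{2\eta S}\cdot\frac{\kappa^2}{50}=\mathcal I.$$

Finally, backward induction gives $V^*_h(v,\xi,\zeta)=c_h\zeta+w_h(v)$ for some functions $w_h$, where $c_H=1/2$ and $c_h=1/2+\kappa c_{h+1}$. The gap of a wrong action is $c_{h+1}\Delta\ge\Delta/2$. ∎

#### Part 2: Simulating the environment

Consider the first $K'\le K$ episodes and put $d=2K'H/m$. Suppose that $m^\epsilon\le d\le m^{1/3-\epsilon}$. By Chernoff's bound, with probability $1-o(1)$ every vertex is visited at most $d/2$ times. If $H\ge2$, every vertex is also visited at least $d/10$ times at steps $h<H$.

Let $\mathbb P_i$ be the law of the labels and the interaction when the $\Delta$-term of (4) is deleted at row $i$ only.

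**Lemma 3.2.** Given the observed entries and all types except $u_i$, the first $K'$ episodes of a polynomial-time learner can be simulated in polynomial time. The joint law of the labels and the simulation is within $o(1)$ of $\mathbb P_i$ in total variation.

*Proof.* Define $\nu$ by $1-\exp(-2\nu)=d/m$. We generate a count $N_{vv'}$ for each ordered pair of vertices.

- For an unobserved row–column pair, set both of its counts to zero.
- For an observed pair, draw two independent $\mathrm{Poi}(\nu)$ counts conditioned on having a positive sum.
- For a pair on the same side, draw an independent $\mathrm{Poi}(\nu)$ count.

Unconditionally, all counts are independent $\mathrm{Poi}(\nu)$ variables, independent of the labels.

Give vertex $v$ a randomly ordered stack containing $N_{vv'}$ copies of each $v'$. This stack is a sequence of $\mathrm{Poi}(2m\nu)$ independent uniform vertices, and $2m\nu\ge d$. With probability $1-o(1)$, every stack has length at least $d/2$. The probability that some row–column pair has total count at least three is $O(m^2\nu^3)=O(d^3/m)=o(1)$.

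For each observed value $Y$, draw two signs $(w_1,w_2)$ with probabilities
$$\tfrac14\big(1+2\kappa Y(w_1+w_2)+\kappa^2w_1w_2\big).$$
Since $\mathbb E[Y\mid X]=X/2$, their law given $X$ is $\frac14(1+\kappa Xw_1)(1+\kappa Xw_2)$. They are therefore conditionally independent, each with mean $\kappa X$.

Start each episode at a uniform context. To leave $(v,\xi,\zeta)$, take the next vertex $v'$ from the stack of $v$. If $v'$ lies on the other side, put $\xi'=\xi w$ for an unused sign $w$ of that pair. Otherwise draw $\xi'$ uniformly. Draw $\zeta'$ using the known types. This reproduces $\mathbb P_i$ unless a stack or a pair of signs runs out, which has probability $o(1)$. ∎

#### Part 3: From regret to a list

**Proposition 3.3.** Assume Hypothesis 1.4. Suppose that $H\ge2$, $64\le B\le\min\{A,L,d\}$, $L\le\sqrt m$ and
$$m^\epsilon\le d\le m^{-\epsilon}\min\{L/\sqrt B,m^{1/3}\}.$$
Put $\Delta=\kappa\sqrt{B/d}$. For large $m$, every polynomial-time learner has regret at least $c\,m\sqrt{Bd}$ on some balanced instance.

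*Proof.* Given a planted instance, move its first row to a uniformly random position $i$ and apply Lemma 3.2. Output the $B/4$ actions in $[B]$ that were played most often at row $i$.

Let $N_i$ count the plays of $u_i$ at row $i$. If $u_i$ is not listed and the row was visited at most $d/2$ times, then $N_i\le2d/B$. Hypothesis 1.4 therefore gives
$$\frac1m\sum_i\mathbb P_i[N_i\le2d/B]\ge\frac12-o(1).$$

We now compare $\mathbb P_i$ with the true law. Stop both processes when $u_i$ has been chosen at row $i$ more than $2d/B$ times, before the resulting transition is drawn. Given the labels, the stopped laws differ in at most $2d/B$ draws of $\zeta'$. Each draw contributes at most $2\Delta^2$ to their divergence. The total is at most $4\kappa^2$, so their total variation distance is less than $1/8$.

Thus, under the true law and for a uniformly random row $i$, the following hold together with probability at least $1/4$: the labelling is balanced, $N_i\le d/32$, and row $i$ is visited at least $d/10$ times at steps $h<H$. By Lemma 3.1, some balanced instance has regret at least
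$$m\cdot\frac14\cdot\frac\Delta2\Big(\frac d{10}-\frac d{32}\Big)\ge c\,m\sqrt{Bd}.\qquad∎$$

To prove Theorem 1.6, take $K'=\min\{K,\lfloor n^{1-\epsilon}S^{2/3}/H\rfloor\}$, and let $B$ be the largest power of two not exceeding $d$. Then
$$8n^\epsilon\le d\le16n^{-\epsilon}S^{2/3},\qquad d\sqrt B\le64n^{-3\epsilon/2}S.$$
For large $n$, Proposition 3.3 applies with $\epsilon/2$ in place of $\epsilon$. Its bound is at least a constant times $md=2K'H$. ∎

*Proof of Proposition 1.8(3).* Take $\Delta=0$ and $B=64$. The parameters satisfy Hypothesis 1.4 with $\epsilon/2$. Simulate the decoding method by Lemma 3.2. Find another row with a context in the same recovered class as a context of row 1, and list its type. This succeeds with probability $2/3-o(1)$, a contradiction. ∎

## 4 Algorithm description

Except in Lemma 4.1, which allows a general $\rho$, we set $\rho=S^{2/3}$.

### 4.1 Outer loop

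The learner keeps a policy $\pi^{\rm old}$, initially arbitrary, and computes a new policy $\pi$ backwards in $h$.

Once $\pi_{h+1},\dots,\pi_H$ are fixed, step $h$ becomes a contextual bandit. The learner follows $\pi^{\rm old}$ before step $h$, chooses an action $a$ at the context $x$ that it reaches, and follows $\pi$ afterwards. It records the payoff
$$\frac1{H+1}\Big(1+r_h(x,a)-r_h(x,1)+\sum_{h'>h}r_{h'}(x_{h'},a_{h'})\Big)\in[0,1].$$
Because rewards are latent, the law of this payoff depends only on $(f(x),a)$. Write $\mu(s,a)$ for its mean, and put $\mu^*(s)=\max_a\mu(s,a)$. By (2), each context arrives with probability at least $\eta^{-3}/n$.

**Algorithm 1.**

1. For $\bar\Delta=1,\frac12,\frac14,\dots$, as long as $\bar\Delta\ge1/\rho$: compute $\pi_H,\dots,\pi_1$ in turn by Algorithm 2 with accuracy $\bar\Delta$, and then set $\pi^{\rm old}=\pi$.
2. Recover the partition by calling Match below with $\theta=1/\rho$ and the single group $[n]$.
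3. Run the tabular algorithm of [16] on the latent states.

The learner stops when the $K$ episodes have been used.

### 4.2 Latent state matching

A *probe* is an episode in which the first action is chosen for estimation. The procedure Match otherwise follows $\pi^{\rm old}$. It is constructed in Appendix C.

**Lemma 4.1.** Let $0<\theta\le1$ and $S\le\rho^2\le\theta n$. Suppose we are given groups $\mathcal G_a\subseteq[n]$ and numbers $b_a\ge1$, indexed by a subset of $[A]$. Put $k_a=\theta nb_a/\rho^2$ and assume that
$$|\mathcal G_a|\lesssim b_ak_a,\qquad\sum_ab_ak_a\lesssim n,\qquad\sum_ab_a\lesssim S.\tag{5}$$
Call a state *heavy* in $\mathcal G_a$ if at least $k_a/(4\eta^2)$ of its contexts lie there.

A polynomial-time procedure Match uses $\tilde O(n\rho/\theta)$ episodes, of which $\tilde O(n\rho)$ are probes. With high probability it returns:

1. Subsets $\mathcal G'_a\subseteq\mathcal G_a$ that meet every state heavy in $\mathcal G_a$.
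2. A rule that, for each context $x$, selects from any given collection of pairs $(y,a)$ with $y\in\mathcal G_a'$. Suppose that $f(y)$ is heavy in $\mathcal G_a$ for every pair in the collection, and that $f(y)=f(x)$ for at least one pair. Then the rule selects exactly the pairs with $f(y)=f(x)$.

Informally, group $a$ contains about $b_a$ states, with about $k_a$ contexts from each.

For the single group $[n]$ we take $b=S$. Both $(\rho,\theta)=(S^{2/3},S^{-2/3})$ and $(\rho,\theta)=(S,1)$ then give $k=n/S$. Every state is heavy, so the selection rule reveals the partition. The first choice is step 2 of Algorithm 1. The second proves Proposition 1.8(2).

### 4.3 Action search

The search runs through stages of accuracy $\Delta=1,\frac12,\dots,\bar\Delta$. Within a stage, put
$$I=1+\lceil\log_2A\rceil,\qquad\delta=\frac\Delta{100I},\qquad\lambda=\rho\Delta\ge1.$$
Each context has a threshold $\hat\tau(x)$, initially $1$, and a default action, initially arbitrary.

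An *evaluation* of action $a$ at context $x$ plays $a$ on successive visits to $x$, at most $\lceil\ell/\delta^2\rceil$ times. If the empirical mean after $t$ plays falls below $\hat\tau(x)-\sqrt{\ell/t}$, the evaluation stops and returns $-\infty$. Otherwise it returns the final empirical mean.

We say that $x$ *accepts* $a$ if the returned value exceeds $\hat\tau(x)+8\delta$. It *strongly accepts* $a$ if the value exceeds $\hat\tau(x)+22\delta$. Evaluations at different contexts run in parallel. A context with no pending evaluation plays its default action.

**Algorithm 2 (one stage).** Subtract $2\Delta$ from every threshold. Then perform the following round for $i=1,\dots,I$.

1. Include each action in a batch $\mathcal B_i$ independently with probability $\min\{1,\ell2^i/A\}$.
2. Evaluate each $a\in\mathcal B_i$ at $\ell S$ independent uniform contexts. Let $\hat g(a)$ be the fraction that accept it. Discard $a$ if $\hat g(a)<1/(2\eta S)$.
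3. Call a retained action *popular* if $\hat g(a)\ge1/\lambda$, and *rare* otherwise. Evaluate every popular action at every context.
4. Evaluate each rare action $a$ at each context independently with probability $\min\{1,\ell\lambda\hat g(a)\}$. Let $\mathcal G_a$ be the set of contexts that accept it in this step.
5. Call Match with $\theta=\Delta$ and $b_a=2\eta S\hat g(a)$. A *centre* is a pair $(y,a)$ such that $y\in\mathcal G'_a$ strongly accepted $a$ in step 4.
6. For each $x$, apply the selection rule to the centres, if there are any. Among those selected, take the centre with the largest returned value, and evaluate its action at $x$.
7. Replace $\hat\tau(x)$ by the maximum of $\hat\tau(x)+30\delta$ and all values returned at $x$ in this round.

At the end of the stage, the default action at $x$ becomes the action with the largest value returned at $x$ during the stage. The output of Algorithm 2 is the default action after the last stage.

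Each step that evaluates actions is allotted $\tilde O(n\lambda/\Delta^2)$ episodes. We show below that this suffices w.h.p. A step that exceeds its allotment is cut off.

## 5 Regret analysis

### 5.1 Proof outline

Part 1 shows that the thresholds track a function of the latent state. This keeps the groups small and lets a few contexts find good actions for their whole state. Part 2 bounds the cost of the action search. Part 3 sums the costs over the outer loop.

### 5.2 Proof of Theorem 1.7

We work on the intersection of the high-probability events identified below. Its complement has probability at most $1/T$ and contributes at most $1$ to the regret.

By Hoeffding's inequality, every empirical mean of $t$ payoffs is within $\sqrt{\ell/t}$ of its expectation. So a finite returned value has error at most $\delta$, and an evaluation stops early only if $\mu(f(x),a)<\hat\tau(x)$.

#### Part 1: Correctness of the action search

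**Proposition 5.1.** After the stage of accuracy $\Delta$, every default action is $\Delta$-optimal. Moreover, there is a function $\tau:[S]\to\mathbb R$ such that, for all $x$,
$$\mu^*\le\tau\le\mu^*+\Delta/2,\qquad|\hat\tau(x)-\tau(f(x))|\le3\delta.$$

*Proof.* We use induction over the stages. At the start of a stage there is a function $\tau$ with $\mu^*\le\tau\le\mu^*+\Delta$ that the thresholds approximate within $6\delta$. For the first stage, take $\tau\equiv1$.

Define ideal thresholds by $\tau_0=\tau-2\Delta$ and
$$\tau_i(s)=\max\big\{\tau_{i-1}(s)+30\delta,\ \mu_i(s)\big\},\qquad\mu_i(s)=\max_{a\in\mathcal B_i}\mu(s,a).\tag{6}$$
Let $\hat\tau_i$ be the actual thresholds after round $i$. We prove by induction on $i$ that
$$|\hat\tau_i(x)-\tau_i(f(x))|\le6\delta.\tag{7}$$

Assume (7) for $i-1$, and let $s=f(x)$. The acceptance rules give four implications:

- If $x$ accepts $a$, then $\mu(s,a)>\tau_{i-1}(s)$.
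- If $\mu(s,a)>\tau_{i-1}(s)+15\delta$, then every evaluation of $a$ in state $s$ leads to acceptance. We then call $a$ *good* for $s$.
- If $x$ strongly accepts $a$, then $a$ is good for $s$.
- If $\mu(s,a)\ge\tau_{i-1}(s)+30\delta$, then every evaluation of $a$ in state $s$ leads to strong acceptance.

*The total acceptance rate is small.* Let $g(a)$ be the fraction of contexts $x$ with $\mu(f(x),a)>\tau_{i-1}(f(x))$. For $i\ge2$, the batch $\mathcal B_{i-1}$ contains w.h.p. one of the best $\lceil A2^{1-i}\rceil$ actions of every state. By (6), at most $A2^{1-i}$ actions of any state exceed its ideal threshold. This is trivially true for $i=1$ as well. Hence $\sum_ag(a)\le A2^{1-i}$. The batch $\mathcal B_i$ is independent of $g$, so $\sum_{a\in\mathcal B_i}g(a)\le C\ell$ w.h.p.

Let $\bar g(a)$ be the probability that a uniform context accepts $a$. Then $\bar g(a)\le g(a)+1/(nAT)$, where the last term covers inaccurate evaluations. By Chernoff's bound, every retained action has $\bar g(a)/2\le\hat g(a)\le2\bar g(a)$. An action in $\mathcal B_i$ that is good for some state is retained, because that state has mass at least $1/(\eta S)$. Consequently,
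$$\sum_{a\text{ retained}}\hat g(a)\le C\ell.\tag{8}$$

*Lemma 4.1 applies.* We have $S\le\rho^2\le\Delta n$, since $\Delta\ge1/\rho$ and $\rho^3=S^2\le n$. For a rare action,
$$k_a=\frac{2\eta\lambda\hat g(a)n}S\ge1,\qquad b_ak_a=4\eta^2\lambda\hat g(a)^2n\le4\eta^2\hat g(a)n.$$
Chernoff's bound gives $|\mathcal G_a|\lesssim b_ak_a$. Together with (8), this proves (5).

If $a$ is good for $s$, then w.h.p. at least $\lambda\hat g(a)n/(2\eta S)=k_a/(4\eta^2)$ contexts of $s$ enter $\mathcal G_a$. So $s$ is heavy in $\mathcal G_a$. In particular, the state of every centre is heavy in its group.

*Large improvements reach every context.* We claim that
$$\mu_i(s)\ge\tau_{i-1}(s)+30\delta\quad\Longrightarrow\quad\text{every }x\in f^{-1}(s)\text{ obtains a value at least }\mu_i(s)-3\delta\text{ in round }i.\tag{9}$$
Let $a^*$ attain $\mu_i(s)$. It is good for $s$ and is therefore retained. If it is popular, step 3 gives (9).

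If $a^*$ is rare, some context of $s$ lies in $\mathcal G'_{a^*}$ and forms a centre with $a^*$. The selection rule at $x$ then returns exactly the centres of state $s$. The action chosen in step 6 has mean at least $\mu_i(s)-2\delta$, which exceeds $\hat\tau_{i-1}(x)$. Its evaluation is not stopped, and (9) follows.

Every value returned in state $s$ during this round is at most $\mu_i(s)+\delta$. This fact and (9) prove (7) for $i$.

*The end of the stage.* Since $\mathcal B_I=[A]$, we have $\tau_I\ge\mu^*$. On the other hand, $\tau_0+30I\delta\le\mu^*-0.7\Delta$. So for each $s$ there is a last round $i$ in which the premise of (9) holds. For this round,
$$\tau_I(s)=\mu_i(s)+30(I-i)\delta\le\mu^*(s)+0.3\Delta.$$
By (9), $\hat\tau_I(x)\ge\tau_I(s)-3\delta$. Unrolling step 7 gives
$$\hat\tau_I(x)\le\max\{\hat\tau_0(x)+0.3\Delta,\ \tau_I(s)+\delta\}=\tau_I(s)+\delta.$$
Thus $\tau_I$ is the required function. Finally, (9) supplies a returned value of at least $\mu^*(s)-0.3\Delta-3\delta$. The new default action is therefore $\Delta$-optimal. ∎

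#### Part 2: Cost of the action search

**Proposition 5.2.** Algorithm 2 with accuracy $\bar\Delta$ uses $\tilde O(n\rho/\bar\Delta)$ episodes and $\tilde O(n\rho)$ probes. Over its bandit episodes, the sum of $\mu^*(f(x))-\mu(f(x),a)$ is $\tilde O(n\rho)$.

*Proof.* Consider one round of a stage of accuracy $\Delta$. Since $SA\le n$, step 2 assigns $\tilde O(1)$ evaluations to each context w.h.p. By (8), steps 3 and 4 assign $\tilde O(\lambda)$. Step 6 assigns at most one.

Each evaluation needs $\tilde O(\Delta^{-2})$ visits. Hence $\tilde O(n\lambda/\Delta^2)=\tilde O(n\rho/\Delta)$ episodes complete all of them w.h.p.

Throughout the stage, $\hat\tau(x)\ge\mu^*(f(x))-3\Delta$. An evaluation that survives $t$ plays therefore has gap at most $3\Delta+2\sqrt{\ell/t}$. Its total cost is $\tilde O(1/\Delta)$, so all evaluations together cost $\tilde O(n\lambda/\Delta)=\tilde O(n\rho)$.

Default actions have gap at most $2\Delta$ and also cost $\tilde O(n\rho)$ in total. Match uses $\tilde O(n\rho/\Delta)$ episodes and $\tilde O(n\rho)$ probes. There are only polylogarithmically many rounds and stages. ∎

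#### Part 3: Summing the regret

By Proposition 5.1 and backward induction, the policy computed at accuracy $\bar\Delta$ satisfies
$$V_h^*(x)-V_h^\pi(x)\le(H-h+1)(H+1)\bar\Delta\qquad\text{for all }x\text{ and }h.$$
During that iteration, both $\pi^{\rm old}$ and the completed part of $\pi$ are thus $O(H^2\bar\Delta)$-optimal from every context.

By (1), a bandit episode has expected regret at most $O(H^2\bar\Delta)$ plus $H+1$ times its expected bandit gap. An episode of Match has regret $O(H^2\bar\Delta)$, plus at most $H$ if it is a probe. By Proposition 5.2, one call of Algorithm 2 costs $\tilde O(n\rho H^2)$. There are $\tilde O(H)$ calls, so step 1 of Algorithm 1 costs $\tilde O(n\rho H^3)$.

Step 2 uses $\tilde O(n\rho^2)$ episodes under an $O(H^2/\rho)$-optimal policy, with $\tilde O(n\rho)$ probes. It costs $\tilde O(n\rho H^2)$ and recovers the partition.

Because rewards are latent, some optimal policy depends only on the latent state. Under such policies, the latent states form an $S$-state MDP with independent random rewards in $[0,1]$. Theorem 1 of [16] gives a polynomial-time algorithm for these MDPs. With probability $1-\delta'$, its regret over $K$ episodes is
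$$O\Big(\sqrt{SAH^3K\log^5(SAHK/\delta')}\Big).$$
Taking $\delta'=1/T$ bounds the cost of step 3 by $\tilde O(H\sqrt{SAT})$. Since $\rho=S^{2/3}$, Theorem 1.7 follows. ∎

## Appendix A On the structural properties

Suppose that $\theta n\ge S$. Draw independent uniform actions $a_1,\dots,a_\ell$. Include each context in a set $\mathcal X$ independently with probability $\min\{1,\ell\theta\}$. We attach two distributions to each context.

- The *outgoing signature* of $x$ is the law of $(j,y)$, where $j$ is uniform on $[\ell]$ and $y\sim P(\cdot\mid x,a_j)$.
- The *incoming signature* of $y$ is the conditional law of $(x,j)$ given the next context $y$. Here $(x,j)$ is initially uniform on $\mathcal X\times[\ell]$ and the action is $a_j$.

Both depend only on the latent state. Let $M_x^{\rm out}$ and $M_x^{\rm in}$ be their densities with respect to the uniform distribution. By (2), these densities lie in $[\eta^{-3},\eta^3]$. Their domains have sizes $n\ell$ and, w.h.p., $\tilde O(\theta n)$. Write $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ for the inner product and norm that average over coordinates.

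**Lemma A.1.** There is a constant $\gamma=\gamma(\eta,\mathcal I)>0$ such that, w.h.p., whenever $f(x)\ne f(y)$,
$$\|M_x^{\rm out}-M_y^{\rm out}\|_*^2+\|M_x^{\rm in}-M_y^{\rm in}\|_*^2\ge\gamma.$$

*Proof.* Put $s=f(x)$ and $\tilde s=f(y)$. The ratios
$$R^{\rm in}(u,a)=\frac{p(s\mid u,a)}{p(\tilde s\mid u,a)},\qquad R^{\rm out}(u,a)=\frac{p(u\mid s,a)}{p(u\mid\tilde s,a)}$$
lie in $[1/\eta,\eta]$. Bound each divergence in (3) by the corresponding $\chi^2$-divergence and use (2). With $(u,a)$ uniform, this gives
$$\mathcal I\le C\,\mathbb E(R^{\rm in}-c)^2+C\,\mathbb E(R^{\rm out}-1)^2\qquad\text{for all }c\in[1/\eta,\eta].$$
Choosing $c=\mathbb ER^{\rm in}$ bounds $\operatorname{Var}R^{\rm in}+\mathbb E(R^{\rm out}-1)^2$ below by a positive constant. By Hoeffding's inequality for the three moments involved, half of this bound remains w.h.p. when $a$ ranges over $a_1,\dots,a_\ell$.

The ratio of the outgoing densities is $R^{\rm out}$. The ratio of the incoming densities is $c'R^{\rm in}$ for some $c'\in[1/\eta,\eta]$. All densities are bounded below. Each state $u$ occupies at least a constant times $1/S$ of either domain, by (2) and Chernoff's bound. The two squared distances are therefore at least constant multiples of $\mathbb E(R^{\rm out}-1)^2$ and $\operatorname{Var}R^{\rm in}$, respectively. ∎

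## Appendix B Proofs for the lower bound

### B.1 Proof of Theorem 1.5

Let $\mathcal O$ be the set of observed positions. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathcal O,u_2,\dots,u_m$. View a set $\alpha$ of positions as a bipartite graph, and put $X^\alpha=\prod_{(i,j)\in\alpha}X_{ij}$.

**Step 1: Reduction to cumulants.** Let $\psi$ be a nontrivial character of the group of types. Let $c_{\psi,\alpha}$ be the joint cumulant under $\mathbb E'$ of $\psi(u_1)$ and $(X_{ij})_{(i,j)\in\alpha}$. It satisfies
$$\mathbb E'[\psi(u_1)X^\alpha]=\sum_{\beta\subseteq\alpha}c_{\psi,\beta}\,\mathbb E'X^{\alpha\setminus\beta}.$$

Let $G$ be a multilinear polynomial of degree at most $D$, and write $G(x/2)=\sum_\alpha g_\alpha x^\alpha$. Let $Z$ denote the fresh signs in the observation model. Then $\mathbb E'[G(Y)\mid X,Z]=G((X+Z)/2)$, so
$$\mathbb E'[G(Y)\mid Z]=\sum_\beta h_\beta Z^\beta,\qquad h_\beta=\sum_{\alpha\supseteq\beta}g_\alpha\,\mathbb E'X^{\alpha\setminus\beta}.$$
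Jensen's inequality gives $\mathbb E'G^2\ge\sum_\beta h_\beta^2$. The cumulant identity gives $\mathbb E'[\psi(u_1)G]=\sum_\beta c_{\psi,\beta}h_\beta$.

Apply this to each Fourier coefficient $G_\psi=B^{-1}\sum_b\psi(b)F_b$. By Cauchy–Schwarz and Parseval, the theorem follows once we show that
$$\Xi:=\sum_{\psi\ne1}\ \sum_{|\alpha|\le D}(d/m)^{|\alpha|}\,\mathbb Ec_{\psi,\alpha}^2\le m^{-1/3}.\tag{10}$$

The cumulant vanishes for $\alpha=\emptyset$. By independence, it also vanishes unless $\alpha$ is connected and contains row 1. Flipping one vertex sign shows that it vanishes unless every degree in $\alpha$ is even. We consider only the remaining graphs.

**Step 2: Bounding one cumulant.** Let $e=|\alpha|$, and let $\operatorname{rk}\alpha$ be the rank over $\mathbb F_2$ of the biadjacency matrix of $\alpha$. The cumulant is a combination of products of moments, one product for each partition of its $e+1$ arguments. The absolute values of the coefficients sum to at most $(e+1)^{e+1}$.

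Consider a block of such a partition with edge set $\beta$. Averaging over the column labels bounds the absolute value of its moment by
$$\mathbb P'\Big[\sum_{i:(i,j)\in\beta}z_i=0\text{ for every column }j\Big].$$
This probability factorizes over the type bits and the other bits. The other bits contribute $(B/L)^{\operatorname{rk}\beta}$. By subadditivity of rank, their product over all blocks is at most $(B/L)^{\operatorname{rk}\alpha}$.

Let $W$ be the product over all blocks of the factors from the type bits. Some block has an edge at row 1, and its equations determine $u_1$. Hence $W\le1/B$.

Moreover, $\mathbb EW$ is the probability that all equations hold when each block has its own independent copy of $u_1$. Identifying those copies and adding the equations of each column produces the system of $\alpha$. These operations cannot increase rank, so $\mathbb EW\le B^{-\operatorname{rk}\alpha}$. It follows that $\mathbb EW^2\le B^{-1-\operatorname{rk}\alpha}$.

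Put $\Lambda=\min\{L^2/B,m^{2/3}\}$. Minkowski's inequality now gives
$$\sum_{\psi\ne1}\mathbb Ec_{\psi,\alpha}^2\le(e+1)^{2e+2}\Lambda^{-\operatorname{rk}\alpha}.\tag{11}$$

**Step 3: Bounding the rank.** Suppose that $\alpha$ has $a$ rows and $b$ columns. All degrees are at least two, so $t=e-a-b\ge0$.

Mark one row as seen. Order the columns so that each is adjacent to a row already seen, marking its other neighbours as it is processed. Column $j$ introduces $\nu_j\le\deg j-1$ new rows, and $\sum_j\nu_j=a-1$. A column that introduces a row is linearly independent of its predecessors. Since $\mathbf 1\{\nu_j\ge1\}\ge\nu_j-(\deg j-2)$, we obtain
$$\operatorname{rk}\alpha\ge a-1-(e-2b).$$
Averaging this with the symmetric bound gives
$$\operatorname{rk}\alpha\ge\frac e2-1-\frac{3t}2.\tag{12}$$

**Step 4: Summation.** There are at most $m^{a+b-1}D^{2e}$ graphs with given $(a,b,e)$, and at most $D^2$ choices of $(a,b)$. Also $e\ge4$ and $\Lambda^{3/2}\le m$. By (11) and (12),
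$$\Xi\le\frac\Lambda m\sum_{e=4}^D(D+1)^{4e+4}\Big(\frac d{\sqrt\Lambda}\Big)^e\max_{t\ge0}\Big(\frac{\Lambda^{3/2}}m\Big)^t\le\frac\Lambda m\sum_{e\ge4}2^{-e}\le m^{-1/3}.$$
This proves (10). ∎

### B.2 Proof of Proposition 1.8(1)

Use the first transitions of $\tilde O(n)$ episodes. Each transition between a row $i$ and a column $j$ gives a sign $\xi\xi'$ with mean $\kappa X_{ij}$, at a uniform position. There are at most $(2L)^{2m}$ candidate matrices. By Hoeffding's inequality and a union bound, the candidate $\hat X$ with the largest empirical correlation differs from $X$ on at most a $10^{-3}$ fraction of the entries, w.h.p.

The distinct rows of $X$ form a set $\mathcal C$ of $2L$ vectors that is closed under negation and under entrywise products of three elements. The labelling that defines $\hat X$ gives a similar set $\hat{\mathcal C}$ of at most $2L$ vectors, containing the rows of $\hat X$.

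Call an element of $\mathcal C$ *close* if it is within relative Hamming distance $0.01$ of $\hat{\mathcal C}$. By Markov's inequality and balance, more than half of the elements are close. Fix $w\in\mathcal C$ and a close element $w_1$. The map $w_2\mapsto ww_1w_2$ permutes $\mathcal C$, so it sends some close element to a close element. Thus $w$ is a product of three close elements and lies within $0.03$ of $\hat{\mathcal C}$.

Distinct elements of $\mathcal C$ have correlation at most $\kappa$. For any two of them, some element of $\hat{\mathcal C}$ therefore has correlation at least $0.94$ with the first and at most $0.07$ with the second. A further $O(\ell)$ samples per row estimate all these correlations within $0.1$. This determines which signed rows are equal.

Columns are treated in the same way, which reveals the partition. Decoding costs $\tilde O(nH)$, and [16] handles the remaining episodes. ∎

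## Appendix C Proofs for the regret analysis

### C.1 Estimating inner products within a group

**Lemma C.1.** Fix a small constant $\varepsilon>0$. Let $M$ be an $n_0\times N$ matrix with at most $S$ distinct rows, each a density bounded by $\eta^3$. Suppose that $k\ge1$, $d\ge d'\ge1$ and
$$k^2d^2\gtrsim n_0N,\qquad kdd'\gtrsim N,\qquad dd'\gtrsim S.\tag{13}$$
We are given $\tilde O(d)$ samples from each row, and $\tilde O(d')$ further samples from a density $w\le\eta^3$. In polynomial time and w.h.p., we can estimate $\langle w,M_i\rangle_*$ within $C\varepsilon$ for every row $M_i$ that occurs at least $k$ times.

*Proof.* We may assume that $k\le n_0$. After multiplying $d$ and $d'$ by a power of $\ell$, we may also assume that
$$k^2d^2\ge\ell^8n_0N,\qquad kdd'\ge\ell N,\qquad dd'\ge\ell S,\qquad d'\ge\ell.$$
We take $\ell$ large in terms of $\varepsilon$. In this proof, $\|\cdot\|$ is the Euclidean or operator norm, and densities are column vectors when they appear alone.

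Draw $\mathrm{Poi}(d)$ samples from each row and multiply the histograms by $\upsilon=N/d$. This gives an unbiased estimate $\hat M$ whose entries are independent with variance at most $C\upsilon$. Form $\hat w$ in the same way with $d'$. We have enough samples for $O(\ell)$ independent copies of each.

**Step 1: A relative perturbation bound.** Put $R=M$ if $n_0\le N$, and $R=M^\top$ otherwise. Then $R$ is $a\times b$ with $a\le b$. Put $g=\sqrt{ab}$. Our assumptions give $\upsilon\le g$ and $\upsilon g\le kN/\ell^4$.

Let $R+E_1$ and $R+E_2$ be independent estimates of $R$. Let $G$ be the symmetric part of $(R+E_1)(R+E_2)^\top$.

The matrix Bernstein inequality [20, Theorem 1.6] concerns independent centred $d_1\times d_2$ matrices $Z_j$ of norm at most $J$. It states that
$$\mathbb P\Big[\Big\|\sum_jZ_j\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Jt/3}\Big),\qquad v=\max\Big\{\Big\|\sum_j\mathbb EZ_jZ_j^\top\Big\|,\Big\|\sum_j\mathbb EZ_j^\top Z_j\Big\|\Big\}.$$
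Write each Poisson count as a limit of Bernoulli sums. For a fixed matrix $W$ with rows $W_1,\dots,W_b$, the inequality gives, w.h.p. for $E\in\{E_1,E_2\}$,
$$\|EW\|\le C\ell\Big(\sqrt{\upsilon\max\{a,\operatorname{rank}W\}}\,\|W\|+\upsilon\max_j\|W_j\|\Big).$$

Let $\Pi$ be the projector onto the row space of $R$. Taking $W$ to be $\Pi$, a coordinate vector, and the identity yields
$$\|E\Pi\|\le C\ell\sqrt{\upsilon g},\qquad\max_j\|Ee_j\|\le C\ell\sqrt{\upsilon g},\qquad\|E\|\le C\ell\sqrt{\upsilon b}.$$
Conditioning on $E_2$ and taking $W=E_2^\top$ then yields $\|E_1E_2^\top\|\le C\ell^2\upsilon g$. The cross terms satisfy $|x^\top ER^\top x|\le\|E\Pi\|\,\|x\|\,\|R^\top x\|$. With $\Lambda=\varepsilon^2kN$, we conclude that
$$\big|x^\top Gx-\|R^\top x\|^2\big|\le\varepsilon\|R^\top x\|^2+\varepsilon\Lambda\|x\|^2\qquad\text{for all }x.$$

Let the columns of $U$ be orthonormal eigenvectors of $G$ for its $r$ eigenvalues above $\Lambda$. Then
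$$\|R^\top x\|^2=(1\pm3\varepsilon)\,x^\top Gx\ \text{ on }\operatorname{span}U,\qquad\|R^\top x\|^2\le2\Lambda\|x\|^2\ \text{ on }(\operatorname{span}U)^\perp.\tag{14}$$
In particular, $r\le\operatorname{rank}M\le S$ and $r\le C\|M\|_F^2/\Lambda\le Cn_0/(\varepsilon^2k)$. We condition on $G$ from now on.

**Step 2: An approximate projection.** Using a fresh copy of $\hat M$, define
$$\Phi=\begin{cases}U^\top&\text{if }n_0>N,\\(U^\top GU)^{-1/2}U^\top\hat M&\text{if }n_0\le N,\end{cases}\qquad\bar\Phi=\mathbb E\Phi.$$
By (14), $\|\bar\Phi\bar\Phi^\top-I_r\|\le3\varepsilon$. So $\bar\Phi^\top\bar\Phi$ is within $3\varepsilon$ of the projector onto the row space of $\bar\Phi$.

A row $M_i$ that occurs at least $k$ times lies within $\sqrt{2\Lambda/k}=\varepsilon\sqrt{2N}$ of this space. If $n_0>N$, this follows from $\|M(I-UU^\top)\|^2\le2\Lambda$, applied to the repeated rows. If $n_0\le N$, write $M_i=M^\top x$, where $x$ is uniform on the copies of that row, and project $x$ onto $\operatorname{span}U$. Here $\|x\|^2\le1/k$, so (14) bounds the remainder. In both cases,
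$$N^{-1}(\bar\Phi w)^\top(\bar\Phi M_i)=\langle w,M_i\rangle_*\pm C\varepsilon.\tag{15}$$

**Step 3: The variance.** Estimate the left side of (15) by $N^{-1}(\Phi_1\hat w)^\top(\Phi_2\hat M_i)$, using four independent factors. This estimate is unbiased.

Put $\chi=N/(kd)$. We have $\operatorname{Cov}\hat w\preceq C(N/d')I$ and $\mathbb E\|\hat w\|^2\le CN(1+N/d')$. Given $\hat w$, the covariance of $\Phi\hat w$ is at most $C\upsilon\|\hat w\|^2I/\Lambda$. Since $\chi\le N/d'$, it follows that
$$\operatorname{Cov}(\Phi\hat w)\preceq C_\varepsilon(1+\chi)\frac N{d'}\,I_r.$$
The same bound holds for $\Phi\hat M_i$ with $d$ in place of $d'$. Both mean vectors have squared norm at most $CN$. The variance of the estimate is therefore at most
$$C_\varepsilon\Big(\frac{r(1+\chi)^2}{dd'}+\frac{1+\chi}{d'}\Big)\le C_\varepsilon\Big(\frac S{dd'}+\frac{n_0N}{k^2d^2}\cdot\frac N{kdd'}+\frac1{d'}+\frac N{kdd'}\Big)\le\frac{C_\varepsilon}\ell.$$
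By Chebyshev's inequality, the median of $\ell$ independent copies is within $\varepsilon$ of the mean w.h.p. ∎

### C.2 Proof of Lemma 4.1

Draw the signatures of Appendix A. Put $\theta_a=\max\{\theta,1/b_a\}$. Form $\mathcal G'_a$ by keeping each member of $\mathcal G_a$ independently with probability $\min\{1,\ell\theta_a\}$.

We have $\theta_ak_a\ge\theta n/\rho^2\ge1$. By Chernoff's bound, every state heavy in $\mathcal G_a$ keeps at least $c\theta_ak_a$ members, and $|\mathcal G'_a|\lesssim\theta_ab_ak_a$. This proves the first assertion. Moreover, (5) and $S\le\rho^2$ give
$$\sum_a|\mathcal G'_a|\lesssim\theta\sum_ab_ak_a+\frac{\theta n}{\rho^2}\sum_ab_a\lesssim\theta n.$$

**Sampling.** First, for $\tilde O(n\rho/\theta)$ episodes, probe with a random $a_j$ whenever the initial context lies in $\mathcal X$. This takes $\tilde O(n\rho)$ probes. By (2), it supplies $\tilde O(\rho)$ incoming samples for every context.

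Next, probe at each initial context until its quota of outgoing samples is filled. The quota is $\tilde O(\rho/\theta)$ on $\bigcup_a\mathcal G'_a$ and $\tilde O(\rho)$ elsewhere. This also takes $\tilde O(n\rho/\theta)$ episodes and $\tilde O(n\rho)$ probes w.h.p. All these samples are independent of the groups.

**Estimation.** Apply Lemma C.1 twice for each group. The parameters are as follows, up to powers of $\ell$.

| Signature | Rows | $n_0$ | $k$ | $N$ | $d$ | $d'$ |
|---|---|---|---|---|---|---|
| incoming | $\mathcal G_a$ | $b_ak_a$ | $k_a$ | $\theta n$ | $\rho$ | $\rho$ |
| outgoing | $\mathcal G'_a$ | $\theta_ab_ak_a$ | $\theta_ak_a$ | $n$ | $\rho/\theta$ | $\rho$ |

Both lines satisfy (13). This follows from $k_a\rho^2=\theta nb_a$, $\theta_a\ge\theta$, $\theta_ab_a\ge1$ and $\rho^2\ge S$.

Take $\varepsilon$ small in terms of $\gamma$. Let $x$ be any context, and let $y\in\mathcal G'_a$ have a state that is heavy in $\mathcal G_a$. We can then estimate the score
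$$\sum_{\circ\in\{\rm in,out\}}\Big(\|M_y^\circ\|_*^2-2\langle M_x^\circ,M_y^\circ\rangle_*\Big)$$
within $\gamma/8$. The squared norm is obtained by taking $w=M_y^\circ$ with fresh samples.

**Selection.** Up to a term that depends only on $x$, the score is the sum of squared distances in Lemma A.1. Select all pairs whose estimated score is within $\gamma/2$ of the smallest one.

Suppose that some pair has $f(y)=f(x)$. The estimated scores of all such pairs lie within $\gamma/4$ of one another. Every other pair exceeds them by at least $3\gamma/4$. The rule therefore selects exactly the pairs with $f(y)=f(x)$. ∎
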